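\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bd}{bd}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{rem}[theorem]{Remark}

\title{\LARGE\bf Optimal High-Gain Interconnections in Damped Composite Systems:\\ A Max-Flow Min-Cut Theorem for Gramian Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A controllable composite system can be impossible to steer in practice because its controllability Gramian is badly conditioned. We study how well conditioned the Gramian can be made by choosing the interconnections. The $k$ subsystems are given linear systems of bounded dimension and of norm at most $a$. They are grouped into areas. Any link is allowed inside an area, areas communicate through prescribed tie lines, and the interconnection matrix has norm at most $g$. For a set $U$ of areas, let $\theta(U)$ be minus the total trace of its subsystems, and let $c(U)$ be the number of inputs and tie lines entering it. Fix a pattern of dedicated inputs and tie lines that reaches every area and is attached to distinct subsystems. For $a\ll g\ll\min_v\theta(v)$, we prove that the least possible condition number $\kappa^\star$ satisfies
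\[
\log\kappa^\star=(\pi+o(1))\max_U\frac{\theta(U)}{g\,c(U)}.
\]
Thus only the traces of the subsystems enter the optimal exponent. It is attained by a stable network with $O(k)$ interconnections. The lower bound comes from an explicit inequality that holds for every linear system and every time horizon, with no assumption of normality or stability.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many large systems are assembled from small subsystems whose internal dynamics cannot be changed. The designer chooses the links between them, called \emph{interconnections}, and wants a few inputs to steer the whole. Moothedath, Chaporkar and Belur \cite{MCB} studied the smallest number of interconnections that makes a collection of structurally identical subsystems structurally controllable.

Controllability alone does not meet the designer's goal. For $k$ identical stable scalar subsystems and one input, the optimal network in the sense of \cite{MCB} is a path. Its infinite-horizon Gramian has condition number at least $\binom{2k-2}{k-1}$, whatever the link weights are (Section~\ref{sec:example}). This raises three questions. How much better can other interconnections do? Which properties of the subsystems set the limit? How many links are needed to reach it?

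We answer these questions when the links may be strong compared with a single subsystem, but are weak compared with the accumulated damping of many subsystems. The starting point is that interconnections occupy only the off-diagonal blocks of the state matrix, so they cannot change its trace. We show that the trace forces exponential ill-conditioning, and that it is the only obstruction to leading order.

\subsection{Problem Formulation}
Let $A_i\in\R^{n_i\times n_i}$, $i=1,\dots,k$, be the state matrices of the subsystems, with $n_i\le d$ and $\|A_i\|\le a$. All unmarked norms are Euclidean or spectral. Put $n=\sum_i n_i$ and $D=\diag(A_1,\dots,A_k)$. The composite system is
\[
\dot x=Ax+Bu,\qquad A=D+E,
\]
where the $k$ diagonal blocks of $E$ are zero. Each nonzero entry of $E$ is an interconnection. The $m$ inputs are dedicated, that is, $B$ consists of $m$ distinct columns of the identity matrix.

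The subsystems are partitioned into a set $V$ of \emph{areas}. A \emph{tie line} is a prescribed link from a state of one area to a state of another. We call $E$ \emph{admissible} if its only nonzero entries between different areas are on tie lines. There is no restriction between subsystems of the same area, so a single area gives the unconstrained setting of \cite{MCB}.

The \emph{area graph} $\cH$ is the directed multigraph on $V$ and one additional root. It has one arc for each tie line, and one arc from the root to $v$ for each input acting in area $v$. We assume that every area is reachable from the root, since otherwise no admissible $E$ gives controllability. Actuated states and heads of tie lines are called \emph{receivers}, and tails of tie lines are called \emph{senders}. Receivers and senders together are the \emph{terminals}.

The controllability Gramian over the horizon $T$ is
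\[
W_T=\int_0^T e^{tA}BB^\top e^{tA^\top}dt,
\]
where $T=\infty$ is allowed if $A$ is Hurwitz. The least input energy that takes the state from $0$ to $x$ is $x^\top W_T^{-1}x$. Hence the condition number $\kappa(W_T)=\lambda_{\max}(W_T)/\lambda_{\min}(W_T)$ is the ratio of the energies of the hardest and the easiest unit target. It is infinite exactly when $(A,B)$ is uncontrollable.

\begin{prob}\label{prob:main}
Given the subsystems, areas, tie lines, inputs and a gain bound $g>0$, find
\[
\kappa^\star=\inf\{\kappa(W_T): E\text{ admissible},\ \|E\|\le g,\ T>0\},
\]
and a sparse $E$ that comes close to this value.
\end{prob}

The answer is expressed through the following index.

\begin{defn}
For a nonempty $U\subseteq V$, the \emph{damping} $\theta(U)$ is $-\sum\tr A_i$, summed over the subsystems in the areas of $U$. The \emph{capacity} $c(U)$ is the number of arcs of $\cH$ entering $U$. The \emph{congestion index} is
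\[
\chi=\max_{\emptyset\ne U\subseteq V}\frac{\theta(U)}{g\,c(U)}.
\]
\end{defn}
We write $\theta(v)$ and $c(v)$ when $U=\{v\}$.

\subsection{Related Work, Motivation and Contributions}
\subsubsection*{Numerical Framework}
The importance of Gramian conditioning for network control is demonstrated in \cite{SM}, and the spectrum of control energies is studied in \cite{Yan}. For a given state matrix, exponential bounds on Gramian eigenvalues appear in \cite{Penzl,ASZ,PZB,Ols}. They assume symmetry or contain the condition number of an eigenvector matrix. They therefore do not restrict a designer who may use highly non-normal couplings. Baker, Embree and Sabino \cite{BES} discuss this defect and give a bound in terms of the Hermitian part of $A$, which does not involve the number of inputs. Lindmark and Altafini \cite{LA} observe that eigenvalues near the imaginary axis make control cheaper. Becker et al.\ \cite{BPPP} tune link weights for Gramian criteria by numerical optimization.

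The work closest to our lower bound is that of Mullhaupt and Riedel \cite[Sec.~IV]{MR}. For a stable, controllable discrete-time pair with invertible $A$ and $m$ inputs, they prove $\kappa\ge\sigma_{\min}(A)^2/|\det A|^{2/m}$. Inequality \eqref{eq:det} below is their argument, applied to a Cayley transform under a weaker hypothesis. We then average over a family of Cayley transforms, which eliminates all spectral data except the trace.

\subsubsection*{Structured Framework}
Link selection based on Lin's theorem \cite{Lin} is treated in \cite{MCB} for unconstrained neighbours and in \cite{MCJ} for constrained neighbours. Zhang and Zhou \cite{ZZ} consider subsystems with both known and unknown parameters. In these works the requirement is controllability itself.

Our construction borrows three classical ideas. Disjoint paths give transfer matrices of full generic rank \cite{vdW}, and one generic choice of weights serves many path families at once, as in network coding \cite{KM}. Points equally spaced in the hyperbolic metric are nearly optimal in Lyapunov problems, as with the shifts in \cite{Penzl}. Finally, the trace is the only obstruction to prescribing the diagonal of a nonscalar matrix by a similarity \cite{Fill}. We need a sparse, nearly isometric block version of this fact, and obtain it by a transversality argument of the kind used in \cite{BFH}.

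\subsubsection*{Motivation}
Bounds for a given network do not tell a designer whether poor conditioning is due to the wiring or is unavoidable. That requires the optimum over all interconnections of the given subsystems. We know of no earlier determination of its growth rate, even for identical scalar subsystems and one input.

\noindent The contributions are the following.
\begin{itemize}
\item Every linear system with $m$ inputs satisfies $\kappa(W_T)\ge e^{\pi x-2}/(1+\pi x)^2$ for all $T$, where $x=|\tr A|/(m\|A\|)$. A corresponding bound holds for each set of areas with positive damping (Theorem~\ref{th:lower}).
\item Fix $d$ and $\cH$, and let the terminals lie in distinct subsystems. If $g/a$ and $\min_v\theta(v)/g$ are large, then $\log\kappa^\star=(\pi+o(1))\chi$. A stable network with $O(d^4k)$ interconnections attains this exponent (Theorem~\ref{th:main}). The subsystems may be identical or different, and individual ones may be unstable or defective.
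\item In the same range of gains, with all inputs in one area, we determine the number of tie lines needed for a prescribed condition number, up to an arbitrarily small change in the constant $\pi$ (Corollary~\ref{cor:ties}). For one area and subsystems of equal trace, the exponent holds uniformly in the number of inputs (Corollary~\ref{cor:multi}).
\end{itemize}

Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:res} proves the lower bound and gives the matching construction. Section~\ref{sec:illus} contains examples and consequences, and Section~\ref{sec:conclu} concludes.

\section{Review of Essential Matrix and Flow Results}\label{sec:prelim}
Differentiating the integrand of $W_T$ gives
\begin{equation}\label{eq:lyap}
AW_T+W_TA^\top=e^{TA}BB^\top e^{TA^\top}-BB^\top.
\end{equation}
For Hurwitz $A$ and $T=\infty$, the first term on the right is absent and the equation determines $W_\infty$. When no horizon is mentioned, ``Gramian'' means $W_\infty$. If $(A,B)$ has Gramian $W$, then $(SAS^{-1},SB)$ has Gramian $SWS^*$.

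For a finite set $Z$ in the open left half-plane, define the normalized Cauchy matrix
\[
G(Z)=\Big[-\frac{2\sqrt{\re z\,\re w}}{z+\bar w}\Big]_{z,w\in Z}.
\]
It is the Gram matrix of the normalized functions $e^{zt}$ in $L^2(0,\infty)$. So it is positive definite with unit diagonal. Also $G(rZ)=G(Z)$ for $r>0$.

\begin{prop}[Cauchy's determinant]\label{prop:cauchy}
$\det G(Z)=\prod|z-w|^2/|z+\bar w|^2$, where the product is over unordered pairs of distinct points. Consequently
\[
(G(Z)^{-1})_{zz}=\prod_{w\ne z}\frac{|z+\bar w|^2}{|z-w|^2}.
\]
\end{prop}

\begin{prop}[Flow decomposition, see \cite{Sch}]\label{prop:flow}
Let $b:V\to[0,\infty)$ satisfy $\sum_{v\in U}b(v)\le c(U)$ for every nonempty $U\subseteq V$. Then $b$ is a convex combination of integer vectors $b_1,\dots,b_q$, with $q$ bounded in terms of $\cH$, that have the following property. For each $\alpha$ there are arc-disjoint paths from the root, exactly $b_\alpha(v)$ of which end at $v$.
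\end{prop}
Indeed, the max-flow min-cut theorem gives a flow with values in $[0,1]$ and net inflow $b(v)$ at each $v$. By total unimodularity, the polytope of $[0,1]$-valued flows with nonnegative net inflow at every area has integer vertices. Each vertex decomposes into paths from the root and cycles.

\section{Construction and Results}\label{sec:res}
We first prove the lower bound. Five lemmas then prepare the construction, which is assembled in the proof of Theorem~\ref{th:main}.

\begin{lem}\label{lem:trace}
Let $A$ be real with $\|A\|\le\rho$, and let $W$ be real symmetric and positive definite. Suppose that $AW+WA^\top$ has at most $c\ge1$ negative eigenvalues. If $x=-\tr A/(c\rho)\ge0$, then
\begin{equation}\label{eq:basic}
\kappa(W)\ge\frac{e^{\pi x-2}}{(1+\pi x)^2}.
\end{equation}
\end{lem}
\begin{proof}
We may assume $\rho=1$ and $x>0$. Write $\kappa=\kappa(W)$. Let $R>1$ and $s=Re^{i\phi}$ with $|\phi|<\pi/2$. The matrix $Y=(A+sI)^{-1}(A-\bar sI)$ is invertible, and $\|Y\|\le L:=(R+1)/(R-1)$. We have
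\[
(A+sI)W(A+sI)^*-(A-\bar sI)W(A-\bar sI)^*=2\re s\,(AW+WA^\top).
\]
Hence $W-YWY^*$ has at most $c$ negative eigenvalues. Equivalently, at most $c$ singular values of $W^{-1/2}YW^{1/2}$ exceed $1$. All its singular values are at most $\sqrt\kappa L$, so
\begin{equation}\label{eq:det}
\log|\det Y|\le c\log(\sqrt\kappa L).
\end{equation}
Since $A$ is real,
\[
\log|\det Y|=\log\Big|\frac{\det(I-A/s)}{\det(I+A/s)}\Big|=-2\sum_{j\text{ odd}}\frac{\tr A^j}{jR^j}\cos j\phi,
\]
and the series converges uniformly in $\phi$. Multiply \eqref{eq:det} by $\cos\phi$ and integrate over $(-\pi/2,\pi/2)$. All terms with $j\ge3$ vanish, and we obtain
\[
\pi x/R\le\log\kappa+2\log L.
\]
Take $R=1+2/(\pi x)$. Then $\pi x/R\ge\pi x-2$ and $L=1+\pi x$.
\end{proof}

\begin{theorem}\label{th:lower}
For every horizon $T$, inequality \eqref{eq:basic} holds for $W=W_T$ in each of the following cases.
\begin{enumerate}
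\item[(a)] $(A,B)$ is any real pair with $A\ne0$ and $m$ inputs, and $x=|\tr A|/(m\|A\|)$.
\item[(b)] $A=D+E$ with $E$ admissible and $\|E\|\le g$, and $x=\theta(U)/((g+a)c(U))$ for a nonempty $U\subseteq V$ with $\theta(U)\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $W_T\succ0$, as otherwise there is nothing to prove. The right side of \eqref{eq:lyap} has at most $m$ eigenvalues of either sign. So (a) follows by applying Lemma~\ref{lem:trace} to $A$ or to $-A$.

For (b), let $A_U$ and $W_U$ be the principal submatrices of $A$ and $W_T$ on the states of $U$. Let $z$ be supported on these states. Suppose that it vanishes at the actuated states and at the heads of the tie lines entering $U$. These are at most $c(U)$ linear conditions. Then $z^\top B=0$, and $z^\top A$ is supported on the states of $U$. By \eqref{eq:lyap},
\[
z^\top(A_UW_U+W_UA_U^\top)z=z^\top(AW_T+W_TA^\top)z\ge0.
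\]
So $A_UW_U+W_UA_U^\top$ has at most $c(U)$ negative eigenvalues. Now apply Lemma~\ref{lem:trace}, using $\tr A_U=-\theta(U)$, $\|A_U\|\le g+a$ and $\kappa(W_U)\le\kappa(W_T)$.
\end{proof}

The matching network is first built in convenient coordinates, from three parts. A \emph{backbone} of bounded size carries the inputs across the tie lines. A small fraction of the states form \emph{fast modes}, which take up almost all of the damping. The remaining states form \emph{slow modes}, which are almost undamped and do not affect the conditioning. A sparse similarity close to the identity then gives this network the prescribed diagonal blocks.

Modes are attached by means of the following formula.

\begin{lem}\label{lem:cascade}
Let $N_0$ be real and Hurwitz, and let the real pair $(N_0,B_0)$ have Gramian $W_0\succ0$. Put
\[
F=-W_0N_0^\top W_0^{-1},\qquad\Psi(s)=(sI-F)^{-1}B_0\quad(\re s\le0).
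\]
\begin{enumerate}
\item[(a)] Let $\Lambda=\diag(\lambda_j)$ with $\re\lambda_j<0$, and let $Q$ have rows $Q_j$. The Gramian of
$\left(\left[\begin{smallmatrix}N_0&0\\Q&\Lambda\end{smallmatrix}\right],\left[\begin{smallmatrix}B_0\\0\end{smallmatrix}\right]\right)$ is
\[
\begin{bmatrix}I&0\\R&I\end{bmatrix}\begin{bmatrix}W_0&0\\0&\Sigma\end{bmatrix}\begin{bmatrix}I&0\\R&I\end{bmatrix}^*,
\qquad R_j=-Q_j(\lambda_jI-F)^{-1},\qquad
\Sigma_{jl}=-\frac{Q_j\Psi(\lambda_j)\Psi(\lambda_l)^*Q_l^*}{\lambda_j+\bar\lambda_l}.
\]
\item[(b)] Let $\re s\le0$ and let $\Pi$ be a matrix. If $\Pi(sI-N_0)^{-1}B_0$ is defined and has full row rank, then $\Pi\Psi(s)$ has full row rank.
\end{enumerate}
\end{lem}
\begin{proof}
The spectrum of $F$ lies in the open right half-plane, so $\Psi$ is well defined. The Lyapunov equation gives $F=N_0+B_0B_0^\top W_0^{-1}$ and $FW_0+W_0F^\top=B_0B_0^\top$.

The upper left block of the Gramian in (a) is $W_0$, so the Gramian has the displayed form for some $R$ and $\Sigma$. The lower left block of its Lyapunov equation reads $Q=RF-\Lambda R$, which gives $R_j$. Substituting this into the lower right block gives $\Lambda\Sigma+\Sigma\Lambda^*=-RB_0B_0^\top R^*$, which gives $\Sigma_{jl}$. Part (b) follows from
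\[
(sI-N_0)^{-1}B_0=\Psi(s)\big(I-B_0^\top W_0^{-1}(sI-N_0)^{-1}B_0\big).\qedhere
\]
\end{proof}

We use complex coordinates only for calculation. For a real scalar signal $\xi$ and a real weight $\beta$, the pair
\begin{equation}\label{eq:mode}
\dot z_+=\lambda z_++\beta\xi,\qquad\dot z_-=\bar\lambda z_-+\beta\xi
\end{equation}
is unitarily equivalent to a real system. That system has state matrix $\left[\begin{smallmatrix}\re\lambda&-\operatorname{Im}\lambda\\ \operatorname{Im}\lambda&\re\lambda\end{smallmatrix}\right]$, of norm $|\lambda|$, and input vector $(\sqrt2\beta,0)^\top$.

The next lemma chooses the eigenvalues of the fast modes. It is the source of the constant $\pi$ in the upper bound.

\begin{lem}\label{lem:poles}
For $\delta\in(0,1)$ and an integer $q\ge1$ there is $C_1$ with the following property. Let $y_1,\dots,y_q\ge0$ have sum $y\ge C_1$. Then there are disjoint finite sets $Z_1,\dots,Z_q$ of nonreal points on the open left half of the unit circle, each closed under conjugation, such that
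\[
-\sum_{z\in Z_\alpha}z=y_\alpha,\qquad|Z_\alpha|\le C_1(y_\alpha+1),
\]
and their union $Z$ satisfies
\[
(C_1y)^{-1}e^{-\pi y/(1-\delta)}I\preceq G(Z)\preceq C_1yI.
\]
\end{lem}
\begin{proof}
Put $z(t)=-\sech t+i\tanh t$ and $h=(1-\delta)\pi/y$. Give each $t>0$ the weight $2\sech t$. For each $\alpha$ we select numbers $t\ge h$ of total weight $y_\alpha$, with all selected numbers at least $h$ apart. The set $Z_\alpha$ consists of the corresponding points $z(\pm t)$.

Since $\int_0^\infty2\sech t\,dt=\pi$, we can fix $t_0$ with $\int_0^{t_0}2\sech t\,dt>(1-\delta)\pi$. For large $y$, the grid $\{h,2h,\dots\}\cap(0,t_0]$ then has total weight at least $y$. For $\alpha=1,\dots,q$ in turn, assign unused grid points to $\alpha$ for as long as their total weight stays at most $y_\alpha$. This uses at most $y_\alpha\cosh t_0$ points and leaves a remainder $\rho_\alpha\in[0,2)$. If the grid is used up, all remainders are zero.

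We treat the positive remainders one at a time. For an integer $N\ge N_*:=\lceil\cosh(t_0+1)\rceil$, define $t_N>t_0+1$ by $2N\sech t_N=\rho_\alpha$. Since $(\log\cosh)'\le1$, we have $t_{4N}-t_N\ge\log4>1$. So for some $N\in\{N_*,4N_*,\dots,4^{q-1}N_*\}$, the number $t_N$ is more than $1/2$ away from those chosen for the earlier remainders. Slide a block of $N$ points with spacing $h$ from the position where it ends at $t_N$ to the position where it starts at $t_N$. At some position its weight is exactly $\rho_\alpha$, and we assign that block to $\alpha$. For large $y$ we have $4^qN_*h\le1/8$, so the blocks are more than $h$ away from each other and from the grid. This proves the first two claims, and $|Z|=O(y)$.

A direct calculation gives
\[
\frac{|z(t)-z(t')|^2}{|z(t)+\overline{z(t')}|^2}=\frac{\cosh(t-t')-1}{\cosh(t-t')+1}=\tanh^2\frac{t-t'}2.
\]
By Proposition~\ref{prop:cauchy} and the separation of the points,
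\[
\log(G(Z)^{-1})_{zz}\le4\sum_{j\ge1}\log\coth\frac{jh}2\le\frac4h\int_0^\infty\log\coth\frac t2\,dt=\frac{\pi^2}h=\frac{\pi y}{1-\delta}.
\]
Bounding the norms of $G(Z)$ and $G(Z)^{-1}$ by their traces completes the proof.
\end{proof}

Slow modes can be attached without changing the trace, and with almost no effect on the existing Gramian.

\begin{lem}\label{lem:slow}
Let $N$ be real and Hurwitz, and let $(N,B)$ have Gramian $W\succ0$. Let $p$ be a real unit vector with $p^\top N^{-1}B\ne0$, and let $\Omega$ be real skew-symmetric of order $\nu\in\{1,2\}$. Then there are real Hurwitz matrices
\[
\widetilde N=\begin{bmatrix}N+\nu\zeta pp^\top&0\\ bp^\top&\Omega'-\zeta I\end{bmatrix},
\]
with $\zeta>0$ and $\Omega'$ skew-symmetric, that are arbitrarily close to $N\oplus\Omega$ and whose Gramians, for the input matrix $\left[\begin{smallmatrix}B\\0\end{smallmatrix}\right]$, are arbitrarily close to $W\oplus I$.
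\end{lem}
\begin{proof}
If $\nu=1$, put $\Omega'=0$ and $\omega=0$. If $\nu=2$, choose $\Omega'$ near $\Omega$ with eigenvalues $\pm i\omega$ such that $\omega\ne0$ and $p^\top(i\omega I-N)^{-1}B\ne0$. This is possible because the rational function $p^\top(sI-N)^{-1}B$ is nonzero. In both cases $p^\top\Psi(i\omega)\ne0$ by Lemma~\ref{lem:cascade}(b), where $\Psi$ belongs to $(N,B)$.

In the eigencoordinates of $\Omega'$, drive each new coordinate by $p^\top x$ with the weight $\beta=\sqrt{2\zeta}/\|p^\top\Psi(i\omega)\|$. By \eqref{eq:mode} this defines a real vector $b$. Apply Lemma~\ref{lem:cascade}(a) to $N+\nu\zeta pp^\top$, whose Gramian depends continuously on $\zeta$. As $\zeta\to0$ we get $b\to0$, $R\to0$ and $\Sigma_{jj}\to1$. When $\nu=2$ we also get $\Sigma_{12}=O(\zeta)$, since $\omega\ne0$.
\end{proof}

We now turn to the prescribed diagonal blocks. Put $k_0=24d^2$. A \emph{cluster} is a set of between $k_0$ and $2k_0$ subsystems. For a matrix $Y$ on the states of a cluster, $\bd(Y)$ denotes its block diagonal part, with one block per subsystem.

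\begin{lem}\label{lem:cluster}
For $\delta>0$ there is $\eta=\eta(\delta,d)>0$ with the following property. Let $K$ be a cluster and let $o$ be one of its states. The state space of $K$ has an orthonormal basis $p_1=e_o,p_2,\dots,p_\ell,s_1,s_2,s_3$ for which the matrix
\[
J_K=\tfrac12\sum_{j<\ell}(p_{j+1}p_j^\top-p_jp_{j+1}^\top)
\]
satisfies the following. If $\|Y-J_K\|\le\eta$, and $D'$ is block diagonal with $\|D'\|\le\eta$ and $\tr D'=\tr Y$, then there is an invertible $S$ with
\[
\bd(SYS^{-1})=D',\qquad\|S-I\|\le\delta,\qquad Se_o=e_o.
\]
The last condition may be replaced by $e_o^\top S=e_o^\top$. All matrices here are real.
\end{lem}
\begin{proof}
Call an undirected graph on the states \emph{thin} if no edge lies inside a subsystem and no two edges join the same pair of subsystems. We build a thin connected graph of maximum degree at most $3$. When a new state $z$ is to be inserted, call a state \emph{blocked} if its subsystem equals that of $z$ or is joined to it by an edge. At most $d(3d+1)$ states are blocked.

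Set aside three states $f_1,f_2,f_3$ other than $o$. Begin with a path that starts at $o$ and contains exactly one of the remaining states of each subsystem that still has one. It has at least $k_0-3$ vertices. Insert the other remaining states one at a time, each time subdividing an edge with no blocked end. Then, for $j=1,2,3$, join $f_j$ to the two path neighbours of an interior path vertex $w_j$. Choose $w_j$ so that these neighbours are not blocked for $f_j$, and so that the $w_j$ are at mutual distance at least $3$ along the path. All these choices are possible because $k_0-5>2d(3d+1)+10$, and each step preserves thinness.

Let $p_1,\dots,p_\ell$ be the coordinate vectors along the path, with $e_{w_j}$ replaced by $(e_{w_j}+e_{f_j})/\sqrt2$. Let $s_j=(e_{w_j}-e_{f_j})/\sqrt2$. The nonzero entries of $J=J_K$ are exactly the edges of our graph. In particular, $\bd(J)=0$.

We claim that $\Phi(X)=\bd(XJ-JX)$ maps $\{X:Xe_o=0\}$ onto the block diagonal matrices of trace zero. Let $v\ne w$ be states of one subsystem. Every state has a neighbour other than $o$, so let $z\ne o$ be a neighbour of $w$. The edge $wz$ is the only one between these two subsystems, and hence
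\[
\Phi(e_ve_z^\top)=J_{zw}\,e_ve_w^\top.
\]
Similarly, for any edge $wz$, named so that $z\ne o$,
\[
\Phi(e_we_z^\top)=J_{zw}(e_we_w^\top-e_ze_z^\top).
\]
Since the graph is connected, the claim follows.

The smooth map $(X,Y)\mapsto\bd((I+X)Y(I+X)^{-1})-\bd(Y)$ takes values in the block diagonal matrices of trace zero. Its derivative in $X$ at $(0,J)$ is $\Phi$. By the implicit function theorem, for small $\eta$ it takes the value $D'-\bd(Y)$ at some small $X$ with $Xe_o=0$. Put $S=I+X$.

For the second version, apply the first to $-Y^\top$ and $-D'^\top$ with a smaller $\delta$, and take the inverse transpose of the resulting matrix. There are finitely many possibilities for the subsystem dimensions and the position of $o$, so one $\eta$ serves all clusters.
\end{proof}

Note that $\|J_K\|\le1$. We call the span of $p_1,\dots,p_\ell$ the \emph{path space} of $K$.

It remains to define the backbone. Suppose that the $m$ actuated states and the two ends of all tie lines lie in pairwise distinct subsystems. The \emph{terminal graph} has the terminals as vertices. Its arcs are the tie lines, together with an arc from each receiver to each sender of the same area. Every terminal is reachable from an actuated one. A set $\cL$ of receivers is \emph{linked} if it is the set of ends of vertex-disjoint paths that start at actuated terminals.

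Each arc of $\cH$ has its own receiver, and each tie line has its own sender. Hence arc-disjoint paths from the root of $\cH$ give vertex-disjoint paths in the terminal graph. Their ends form a linked set, with one receiver in area $v$ for each path ending at $v$.

Suppose further that each terminal $\tau$ is the state $o$ of its own cluster. Let $J_\tau$ be the matrix $J_K$ of that cluster, restricted to its path space, and let $\ell_\tau$ be the dimension of that space. The backbone acts on the direct sum of these path spaces. This sum contains the columns of $B$, and we write $B_0$ for $B$ viewed there. Let $\Pi_\cL$ be the matrix with rows $e_\tau^\top$, $\tau\in\cL$.

\begin{lem}\label{lem:backbone}
For $\mu,\delta\in(0,1)$ there are $r\in[1-\delta,1]$, numbers $\sigma_\tau>0$ and weights $w_{\tau'\tau}$ on the arcs of the terminal graph such that
\[
N_0=\bigoplus_\tau(J_\tau-\sigma_\tau I)+\sum_{\tau\to\tau'}w_{\tau'\tau}\,e_{\tau'}e_\tau^\top
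\]
has the following properties.
\begin{enumerate}
\item[(a)] $N_0$ is Hurwitz, $\sum_\tau\ell_\tau\sigma_\tau\le\mu$ and $\|N_0-\bigoplus_\tau J_\tau\|\le\mu$.
\item[(b)] $(N_0,B_0)$ is controllable, and $e_\tau^\top N_0^{-1}B_0\ne0$ for every $\tau$.
\item[(c)] For every linked set $\cL$, the matrix $\Pi_\cL\Psi(s)$ has full row rank whenever $|s|=r$ and $\re s\le0$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose the $\sigma_\tau$ small and distinct. Then (a) holds for all sufficiently small weights. Consider the requirements in (b), together with the requirement that each $\Pi_\cL(sI-N_0)^{-1}B_0$ have full row rank over $\R(s)$. Each of these holds for generic weights as soon as it holds for one choice of weights. We exhibit such choices.

The function $f_\tau(s)=e_\tau^\top((s+\sigma_\tau)I-J_\tau)^{-1}e_\tau$ has real part
\[
(\re s+\sigma_\tau)\,\|((s+\sigma_\tau)I-J_\tau)^{-1}e_\tau\|^2.
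\]
So it has neither zeros nor poles off the line $\re s=-\sigma_\tau$.

Give weight $1$ to the arcs of a spanning forest rooted at the actuated terminals, and weight $0$ to the other arcs. The transfer function to $\tau$ from the input at its root is the product of the $f_{\tau'}$ along the path to $\tau$. It is nonzero at $s=0$. Each $J_\tau$ is tridiagonal with nonzero off-diagonal entries, so it has simple eigenvalues and $(J_\tau,e_\tau)$ is controllable. The spectra of different blocks lie on different vertical lines. Therefore every eigenvalue of $N_0$ is simple and is a pole of $(sI-N_0)^{-1}B_0$. This proves controllability for these weights.

For a linked set $\cL$, give weight $1$ only to the arcs of its disjoint paths. Then $\Pi_\cL(sI-N_0)^{-1}B_0$ has a diagonal submatrix of order $|\cL|$ with nonzero diagonal entries.

Now fix small generic weights. There are only finitely many $s$ at which some $\Pi_\cL(sI-N_0)^{-1}B_0$ is undefined or loses rank. Choose $r$ so that the circle $|s|=r$ avoids them, and apply Lemma~\ref{lem:cascade}(b).
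\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\eps\in(0,1)$ and $d\ge1$, and let $\cH$ be an area graph in which every area is reachable from the root. There is a constant $C=C(\eps,d,\cH)$ with the following property. Suppose that the actuated states and the ends of the tie lines lie in pairwise distinct subsystems, and that
\begin{equation}\label{eq:range}
Ca\le g\le\frac1C\min_{v\in V}\theta(v).
\end{equation}
Then
\[
(\pi-\eps)\chi\le\log\kappa^\star\le(\pi+\eps)\chi.
\]
Moreover, the upper bound is met by an admissible $E$ with $\|E\|\le g$ and $O(d^4k)$ nonzero entries, for which $A$ is Hurwitz and
\begin{equation}\label{eq:twosided}
e^{-(\pi+\eps)\chi}I\preceq gW_\infty\preceq CI.
\end{equation}
The constant in $O(d^4k)$ is absolute.
\end{theorem}
\begin{proof}
\textbf{Step (i): the lower bound.} By \eqref{eq:range} we have $a/g\le1/C$ and $\chi\ge\theta(V)/(gm)\ge C/m$. For large $C$, the lower bound follows from Theorem~\ref{th:lower}(b), applied to a set $U$ that attains $\chi$.

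\textbf{Step (ii): constants and backbone.} Choose $\delta\in(0,1/4]$ with $\pi(1+4\delta)/(1-\delta)^2\le\pi+\eps/2$. Rescale time so that $g=1+4\delta$. This does not change $\chi$, $\kappa^\star$, $gW_\infty$ or \eqref{eq:range}. Let $\eta=\eta(\delta/3,d)$ be given by Lemma~\ref{lem:cluster}. Let $\mu$ be a sufficiently small absolute multiple of $\min(\delta,\eta)$, and put $M=\lceil1/\mu\rceil$.

Below, $c_1,c_2,\dots$ are positive constants that depend only on $\eps$, $d$ and $\cH$. The constant $C$ is chosen last. We have $a\le2/C$ and $\theta(v)\ge C$, and area $v$ has at least $\theta(v)/(da)$ subsystems. We may therefore assume that $2k_0da\le\mu$, and we can partition each area into clusters that contain at most one terminal each.

Apply Lemma~\ref{lem:cluster} to every cluster $K$, taking $o$ to be its terminal if it has one. Denote the last three basis vectors by $s_1^K,s_2^K,s_3^K$. For an $n\times n$ matrix $X$, write $X[K]$ for its principal submatrix on $K$.

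Take $N_0$ and $r$ from Lemma~\ref{lem:backbone}. In the bases $p_j$, they can be chosen to depend only on $\cH$, $\mu$, $\delta$ and the lengths $\ell_\tau\le2k_0d$. So only finitely many backbones occur. By compactness, for $|s|=r$, $\re s\le0$ and all nonempty linked sets $\cL$,
\begin{equation}\label{eq:uniform}
\|W_0\|,\ \|W_0^{-1}\|,\ \|(sI-F)^{-1}\|\le c_1,\qquad\sigma_{\min}(\Pi_\cL\Psi(s))\ge1/c_1.
\end{equation}

\textbf{Step (iii): fast modes.} The damping of area $v$ that is not used by the backbone is
\[
\theta'(v)=\theta(v)-\sum_{\tau\text{ in }v}\ell_\tau\sigma_\tau\in[0,\theta(v)].
\]
By the definition of $\chi$, Proposition~\ref{prop:flow} applies to $\theta'/(g\chi)$. Put $y=g\chi/r$. We obtain linked sets $\cL_1,\dots,\cL_q$ and numbers $y_\alpha\ge0$ with sum $y$ such that
\begin{equation}\label{eq:split}
\theta'(v)=r\sum_\alpha y_\alpha b_\alpha(v),
\end{equation}
where $b_\alpha(v)$ is the number of receivers of $\cL_\alpha$ in area $v$. Since $y\ge\chi\ge C/m$, Lemma~\ref{lem:poles} provides sets $Z_\alpha$ for these numbers.

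For each $\alpha$, each conjugate pair $\{z,\bar z\}\subseteq Z_\alpha$ and each $\tau\in\cL_\alpha$, create one fast mode of the form \eqref{eq:mode}, with
\[
\lambda=rz,\qquad\xi=x_\tau,\qquad\beta=y^{-1}\sqrt{-2\re\lambda}.
\]
Assign it to the area of $\tau$. By \eqref{eq:split}, the fast modes of area $v$ have total trace $-\theta'(v)$. Their number is at most $C_1\sum_\alpha b_\alpha(v)(y_\alpha+1)\le c_2\theta(v)$. There are $O(y)$ fast modes in all, so the coupling matrix $Q$ has Frobenius norm at most $c_3y^{-1/2}$. For large $C$ this is at most $\mu$.

Let $N_1$ be the backbone together with the fast modes, and let $W_1$ be its Gramian. In Lemma~\ref{lem:cascade}(a) we have $\|R\|\le c_1\mu$ and
\[
\Sigma=y^{-2}\,P\,(G(Z)\otimes I_m)\,P^*,\qquad P=\bigoplus_\alpha\bigoplus_{z\in Z_\alpha}\Pi_{\cL_\alpha}\Psi(rz).
\]
By \eqref{eq:uniform}, $c_1^{-2}I\preceq PP^*\preceq c_1^2I$. Lemma~\ref{lem:poles} now gives
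\begin{equation}\label{eq:W1}
c_4^{-1}y^{-3}e^{-\pi y/(1-\delta)}I\preceq W_1\preceq c_4I.
\end{equation}

\textbf{Step (iv): placing the fast modes.} Give each of the two real coordinates of each fast mode its own $M$ clusters in the area of that mode. There are enough clusters, because area $v$ has at least $\theta(v)/(2k_0da)$ of them, and this exceeds $2Mc_2\theta(v)$ for large $C$. Identify the coordinate with the unit vector $M^{-1/2}\sum_Ks_3^K$, summed over its clusters. These vectors are orthonormal and are orthogonal to all path spaces. Thus $N_1$ acts on a subspace $\mathcal X\subseteq\R^n$, and we extend it by zero on $\mathcal X^\perp$.

The state matrices of the fast modes contribute to $N_1[K]$ either nothing or a single term $M^{-1}(\re\lambda)s_3^K(s_3^K)^\top$. The couplings contribute nothing to $\tr N_1[K]$. Hence
\[
|\tr D[K]-\tr N_1[K]|\le2k_0da+\mu+1/M\le3\mu.
\]
In each area these differences sum to zero. Order the clusters of each area as $K_1,K_2,\dots$ so that all partial sums have absolute value at most $3\mu$. To do so, take next a nonpositive term when the current sum is nonnegative, and a positive term otherwise. For each pair of consecutive clusters of an area, put
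\[
u_j=s_2^{K_j},\qquad v_j=s_1^{K_{j+1}}.
\]
Sums over $j$ below run over all such pairs in all areas.

\textbf{Step (v): slow modes.} On $\mathcal X^\perp$ define the skew-symmetric operator
\[
\Omega=\sum_{K\text{ without a terminal}}J_K+\tfrac12\sum_j(v_ju_j^\top-u_jv_j^\top).
\]
The space $\mathcal X^\perp$ is an orthogonal sum of $\Omega$-invariant subspaces of dimension at most $2$. Each can be taken to be supported on one cluster, on two consecutive clusters, or on the $M$ clusters of one coordinate from Step~(iv).

Fix one receiver in each area. Attach these subspaces one at a time by Lemma~\ref{lem:slow}, with $p$ the coordinate vector of the fixed receiver of their area. The hypothesis $p^\top N^{-1}B\ne0$ holds initially by Lemma~\ref{lem:backbone}(b). It persists for all receivers, because each extension is block triangular and changes the existing matrix by as little as we wish. Each extension also preserves the trace on every area.

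We obtain a Hurwitz matrix $N\in\R^{n\times n}$ with $\|N-N_1-\Omega\|\le\mu/n$, such that the Gramian of $(N,B)$ lies between $\frac12(W_1\oplus I)$ and $2(W_1\oplus I)$. It has the following four properties.
\begin{enumerate}
\item[(P1)] Its only nonzero entries between different areas are on tie lines.
\item[(P2)] $\|N\|\le1+3\mu$. Indeed, deleting $Q$ and $N_0-\bigoplus J_\tau$ from $N_1+\Omega$ leaves an orthogonal sum of blocks of norm at most $1$.
\item[(P3)] $\|N[K]-J_K\|\le4\mu$ for every cluster $K$.
\item[(P4)] In each area, the partial sums $\phi_j=\sum_{l\le j}(\tr D[K_l]-\tr N[K_l])$ satisfy $|\phi_j|\le4\mu$, and the last one is zero.
\end{enumerate}

\textbf{Step (vi): installing the subsystems.} We first correct the trace of each cluster. Note that $v_j^\top Nu_j\ge\frac12-\mu\ge\frac14$. Put
\[
S_1=I+\sum_j\frac{\phi_j}{v_j^\top Nu_j}\,u_jv_j^\top,\qquad N'=S_1NS_1^{-1}.
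\]
The vectors $u_j,v_j$ are orthonormal, so $S_1^{-1}=2I-S_1$ and $\|S_1-I\|\le16\mu$. In the orthonormal bases of the clusters, this similarity adds $\phi_j$ to the diagonal entry at $u_j$ and subtracts $\phi_j$ from the one at $v_j$. It changes no other diagonal entry. By (P4), $\tr N'[K]=\tr D[K]$ for every $K$. By (P2), (P3) and the choice of $\mu$, we have $\|N'[K]-J_K\|\le\eta$. Also $\|D[K]\|\le a\le\eta$.

Lemma~\ref{lem:cluster} now gives matrices $S_K$ with $\|S_K-I\|\le\delta/3$ and $\bd(S_KN'[K]S_K^{-1})=D[K]$. We use the version $S_Ke_\tau=e_\tau$ if $K$ contains a receiver $\tau$, and the version $e_\tau^\top S_K=e_\tau^\top$ if it contains a sender $\tau$. Define
\[
S=\Big(\bigoplus_KS_K\Big)S_1,\qquad A=SNS^{-1},\qquad E=A-D.
\]
Then $A$ is Hurwitz and has diagonal blocks $A_1,\dots,A_k$. Moreover $\|S-I\|\le\delta$.

The matrix $S$ is block diagonal with respect to the areas. It satisfies $Se_\tau=e_\tau$ for receivers and $e_\tau^\top S^{-1}=e_\tau^\top$ for senders. Hence $SB=B$, and the similarity leaves each tie line term $w_{\tau'\tau}e_{\tau'}e_\tau^\top$ unchanged. By (P1), $E$ is admissible. By (P2),
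\[
\|E\|\le\frac{1+\delta}{1-\delta}(1+3\mu)+a\le1+4\delta=g.
\]
The Gramian of $(A,B)$ is obtained from that of $(N,B)$ by congruence with $S$. So it satisfies \eqref{eq:W1} with a constant $c_5$ in place of $c_4$. Since
\[
\frac{\pi y}{1-\delta}\le\frac{\pi(1+4\delta)}{(1-\delta)^2}\chi\le(\pi+\eps/2)\chi
\]
and $\chi\ge C/m$, both \eqref{eq:twosided} and $\log\kappa(W_\infty)\le(\pi+\eps)\chi$ follow for large $C$.

\textbf{Step (vii): counting the interconnections.} Let $k'$ be the number of clusters, so that $k/(2k_0)\le k'\le k/k_0$. Partition $N$ into blocks by clusters. Its nonzero blocks are of four kinds.
\begin{itemize}
\item Diagonal blocks and blocks between consecutive clusters. There are at most $3k'$.
\item Blocks through which a receiver drives a fast or slow mode. There are at most two for each driven cluster, hence at most $2k'$.
\item Blocks between two clusters with terminals. There are at most $k'$ for large $C$.
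\item Blocks among the $2M$ clusters of one fast mode. There are at most $4M^2c_2\theta(V)\le4M^2c_2dak$, which is at most $k'$ for large $C$.
\end{itemize}
The matrices $S_1^{\pm1}$ are block bidiagonal, and $\bigoplus S_K$ is block diagonal. So $A$ has at most $28k'$ nonzero blocks, each with at most $(2k_0d)^2$ entries. The total is $O(d^4k)$.
\end{proof}

\begin{rem}\label{rem:flow}
Suppose that area $v$ demands $\theta(v)/g$ units of flow from the root of $\cH$. By the max-flow min-cut theorem, $\chi$ is the least possible value of the largest load on an arc. Plain controllability requires a path to each area. Theorem~\ref{th:main} says that good conditioning requires a flow: for a target condition number $\kappa$, each input and each tie line can carry about $(g/\pi)\log\kappa$ units of damping. The $O(k)$ link count has the optimal order for fixed $d$, since every subsystem without an input needs an incoming link.
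\end{rem}

\section{Illustrative Examples, Special Cases and Multi-input Case}\label{sec:illus}
\subsection{Illustrative Examples}\label{sec:example}
Take one area, one input and $k\ge2$ scalar subsystems $A_i=-\gamma<0$. A controllable network with the minimum number $k-1$ of links is a spanning tree directed away from the actuated state. The rank condition at the eigenvalue $-\gamma$ forces this tree to be a path. The impulse responses of its states are multiples of $t^je^{-\gamma t}$ for $0\le j<k$. So $W_\infty$ is a diagonal scaling of the Pascal matrix $\big[\binom{i+j}{i}\big]$, whose leading principal minors all equal $1$. Hence, for all link weights,
\[
\kappa(W_\infty)\ge(W_\infty)_{kk}(W_\infty^{-1})_{kk}=\binom{2k-2}{k-1}.
\]
No increase of gain helps this network. In contrast, for $\gamma\ll g\ll\gamma k$, Theorem~\ref{th:main} gives a network with $O(k)$ links and $\log\kappa=(\pi+o(1))\gamma k/g$. Even a complete interconnection graph cannot improve this exponent.

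Next take three areas of equal damping $\theta$, with three inputs in area $1$, one tie line from $1$ to $2$, and one from $2$ to $3$. The set $U=\{2,3\}$ gives $\chi=2\theta/g$. More inputs in area $1$, or more tie lines from $2$ to $3$, leave $\chi$ unchanged. A second tie line from $1$ to $2$ gives $\chi=\theta/g$. Under the hypotheses of Theorem~\ref{th:main}, this one link halves $\log\kappa^\star$ to leading order.

\subsection{Special Cases}
\subsubsection*{Identical Subsystems}
Consider one area with $k$ copies of a fixed matrix of trace $-\gamma<0$, and a fixed number $m$ of inputs on distinct copies. Then $\chi=\gamma k/(mg)$. By Theorem~\ref{th:lower}, $\kappa^\star$ grows exponentially in $k$ for every fixed $g$. Now let $g$ depend on $k$. Then $\kappa^\star$ is polynomially bounded if and only if $g=\Omega(k/\log k)$, and it is bounded if and only if $g=\Omega(k)$. Necessity follows from Theorem~\ref{th:lower}. Sufficiency follows from Theorem~\ref{th:main}, applied with the gain $\min(g,\gamma k/C)$.

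\subsubsection*{Minimum Number of Tie Lines}
The counting problem of \cite{MCB} has the following quantitative counterpart for links between areas.

\begin{cor}\label{cor:ties}
Fix $\eps\in(0,1)$, $d$, $m$ and $|V|$. There is $C$ such that the following holds under \eqref{eq:range}. Suppose that all inputs act on distinct subsystems of one area $v_0$, and let $L\ge(\pi+\eps)\theta(V)/(mg)$. Let $t^\star$ be the least number of freely placed tie lines for which $\log\kappa^\star\le L$. Then
\[
\sum_{v\ne v_0}\Big\lceil\frac{(\pi-\eps)\theta(v)}{gL}\Big\rceil\le t^\star\le\sum_{v\ne v_0}\Big\lceil\frac{(\pi+\eps)\theta(v)}{gL}\Big\rceil.
\]
\end{cor}
\begin{proof}
We have $L\ge C/m$ and $a\le g/C$. For large $C$, Theorem~\ref{th:lower}(b) with $U=\{v\}$ shows that $\log\kappa^\star\le L$ requires $c(v)\ge(\pi-\eps)\theta(v)/(gL)$. This gives the lower bound.

For the upper bound, place $\lceil(\pi+\eps)\theta(v)/(gL)\rceil$ tie lines from $v_0$ to each $v\ne v_0$, with all terminals in distinct subsystems. Each of these numbers is at most $m$, so only finitely many area graphs occur. If $v_0\notin U$, then $c(U)=\sum_{v\in U}c(v)$. If $v_0\in U$, then $c(U)\ge m$. In both cases $(\pi+\eps)\theta(U)\le gLc(U)$. Hence $(\pi+\eps)\chi\le L$, and Theorem~\ref{th:main} applies.
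\end{proof}

\subsection{Multi-input Case}
Theorem~\ref{th:main} allows any number of inputs, but its constant depends on that number. For subsystems of equal trace in one area, this dependence can be removed. In particular, $m$ may be proportional to $k$.

\begin{cor}\label{cor:multi}
For $\eps\in(0,1)$ and $d\ge1$ there is $C=C(\eps,d)$ with the following property. Suppose that there is one area, every subsystem has trace $-\gamma$, the inputs act on distinct subsystems, and $Ca\le g\le\gamma k/(Cm)$. Then
\[
(\pi-\eps)\frac{\gamma k}{mg}\le\log\kappa^\star\le(\pi+\eps)\frac{\gamma k}{mg},
\]
and $O(d^4k)$ interconnections suffice for the upper bound.
\end{cor}
\begin{proof}
Here $\chi=\gamma k/(mg)\ge C$, so the lower bound follows from Theorem~\ref{th:lower}(b). Let $C_0$ be the constant of Theorem~\ref{th:main} for $\eps/2$, one area and one input. Split the subsystems into $m$ groups of size $\lfloor k/m\rfloor$ or $\lceil k/m\rceil$, with one input in each group. For $C\ge2C_0$, each group satisfies the hypotheses of that theorem. Its congestion index is at most $\chi+\gamma/g\le\chi+d/C$. Interconnect each group separately. By \eqref{eq:twosided},
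\[
\kappa(W_\infty)\le C_0e^{(\pi+\eps/2)(\chi+d/C)},
\]
which is at most $e^{(\pi+\eps)\chi}$ for large $C$.
\end{proof}

\section{Conclusion}\label{sec:conclu}
For subsystems of bounded dimension, a fixed area graph with terminals in distinct subsystems, and gains in the range \eqref{eq:range}, the best Gramian condition number that interconnections can achieve is $\exp((\pi+o(1))\chi)$. The exponent depends only on the traces of the subsystems, the gain and the cuts of the area graph. Linearly many interconnections attain it (Theorem~\ref{th:main}). The lower bound holds without any restriction on the gain or the horizon (Theorem~\ref{th:lower}).

We have not determined the optimum when $g$ is comparable to $a$, or when some area has little or negative damping. Our networks also use weakly damped modes and a few states with many outgoing links. Their finite-horizon Gramians converge to $W_\infty$, but we give no bound on the horizon required. Whether the same exponent can be attained with bounded degrees and a short horizon is left open.

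\end{document}
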